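\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\envy}{\mathsf{envy}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\USW}{\ensuremath{\mathsf{USW}}}
\newcommand{\ESW}{\ensuremath{\mathsf{ESW}}}

\title{The Degree of Fairness in Truthful and Efficient House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When valuations are known, a welfare maximizing house allocation with the fewest envious agents can be found in polynomial time. We determine how much of this fairness survives when agents report strategically and there are no payments. Suppose that some Pareto efficient allocation leaves $k<n$ of the $n$ agents envious. We show that random serial dictatorship leaves at most $k(1+\Hn_n-\Hn_{k+1})$ agents envious in expectation, where $\Hn_n$ is the $n$th harmonic number. This holds for any number of houses and with ties. For $n$ houses and every $k<n$, no mechanism that is truthful in expectation and ex post Pareto efficient has a better worst-case guarantee, even if it uses cardinal information. The best approximation ratio of such mechanisms is thus exactly $\Hn_n-\frac12$.

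With $n$ houses, replacing efficiency by the requirement that everyone is housed improves the ratio by at most an additive $O(\ln\ln n)$. Relaxing incentives helps much more. If a misreport may add $\eps$ to an agent's probability of reaching any given value, then ratio $1+\ln(1/\eps)$ is achievable for all $n$. For fixed $\eps$ and $n\to\infty$, this is optimal up to an additive $1+o(1)$. For total envy, no truthful and efficient mechanism has a finite ratio, already with two agents.
\end{abstract}

\noindent\textbf{Keywords:} Fairness, Efficiency, Truthfulness, Random Serial Dictatorship, House Allocation

\section{Introduction}

In house allocation, indivisible resources such as dormitory rooms or school seats are distributed among agents who each need one. A good procedure should be efficient, should give agents no reason to lie, and should create little envy. The first two goals are met by \emph{random serial dictatorship} (RSD), in which agents choose one after another in a uniformly random order~\cite{AS98}. Envy usually cannot be avoided altogether, so a recent line of work minimizes its \emph{degree}: the number of envious agents, their total envy, or the envy of the most envious agent~\cite{KMS21,MMS24,HKR24}.

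Hosseini, Kumar, and Roy~\cite{HKR24} showed that efficiency makes this task easier. Minimizing the number of envious agents over complete allocations is NP-hard~\cite{KMS21}, but minimizing it over allocations of maximum utilitarian welfare is a matching problem. Their algorithm takes the true valuations as input, whereas a housing office only sees reports. We ask how close a \emph{truthful} mechanism can come to their optimum. The difficulty is that a single conflict can spread through the market.

\begin{example}[\textbf{A Cascade of Envy}]\label{ex:cascade}
Four agents value four houses as follows.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $h_1$ & $h_2$ & $h_3$ & $h_4$\\ \midrule
agents 1 and 2 & 4 & 3 & 2 & 1\\
agent 3 & 3 & 4 & 2 & 1\\
agent 4 & 3 & 2 & 4 & 1\\ \bottomrule
\end{tabular}
\end{center}
Giving $h_1,h_4,h_2,h_3$ to agents $1,2,3,4$ maximizes welfare, and only agent 2 is envious. If the agents instead choose in the order $1,2,3,4$, then agent 2 displaces agent 3, who displaces agent 4, and three agents are envious. The same pattern with $n$ agents turns one envious agent into $n-1$.

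In a random order, agent 3 loses $h_2$ only when it follows both 1 and 2, and agent 4 loses $h_3$ only when it is last. The expected number of envious agents is $1+\frac13+\frac14=\frac{19}{12}$. Our results show that no four-agent instance with optimum one is worse for RSD, and that no truthful and efficient mechanism guarantees less than $\frac{19}{12}$ on all such instances.
\end{example}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
measure & mechanisms & upper bound & lower bound\\ \midrule
\#envy & truthful, efficient & $\Hn_n-\frac12$ (Thm.~\ref{thm:rsd}) & $\Hn_n-\frac12$ (Thm.~\ref{thm:exact})\\
\#envy & truthful, complete & $\Hn_n-\frac12$ (Thm.~\ref{thm:rsd}) & $\ln n-O(\ln\ln n)$ (Cor.~\ref{cor:complete})\\
\#envy & $\eps$-strategyproof, complete & $\ln\frac1\eps+1$ (Thm.~\ref{thm:eps}) & $\ln\frac1\eps-o(1)$ (Thm.~\ref{thm:eps})\\ \midrule
(max) total envy & truthful, complete & --- & unbounded (Prop.~\ref{prop:total})\\ \bottomrule
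\end{tabular}
\caption{Approximation ratios against the fairest allocation of maximum utilitarian welfare, with $n$ agents and $m$ houses. The upper bounds hold for every $m$ and are attained by efficient mechanisms. The lower bounds are for $m=n$. In the third row $\eps$ is fixed and $n\to\infty$ in the lower bound; in the last row $n=2$.}
\label{tab:summary}
\end{table}

\subsection{Our Contributions}

Let $\Hn_n=\sum_{t=1}^n1/t$, and for $0\le k<n$ let
\[
\Phi(n,k)=k\,(1+\Hn_n-\Hn_{k+1}).
\]
Throughout, \emph{truthful} means truthful in expectation, and \emph{efficient} means ex post Pareto efficient. Table~\ref{tab:summary} lists the approximation ratios that we obtain.

\paragraph{Efficient mechanisms.}
Our main result is an exact minimax theorem. If some efficient allocation has at most $k$ envious agents, then RSD has at most $\Phi(n,k)$ in expectation (Theorem~\ref{thm:rsd}). With $n$ houses, no truthful and efficient mechanism has a smaller worst case for any $k$ (Theorem~\ref{thm:exact}). Thus one mechanism is optimal for all $k$ at once. In a large market, the best guarantee turns an envious fraction $\kappa$ into $\kappa\ln(e/\kappa)$. For instance, $1\%$ becomes about $5.6\%$, and $10\%$ becomes about $33\%$.

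\paragraph{Complete mechanisms.}
One might hope to stop cascades by giving up efficiency. We show that with $n$ houses, every truthful mechanism that houses all agents has worst case at least $(1-o(1))\Phi(n,k)$ whenever $k/\ln^2n\to\infty$ (Theorem~\ref{thm:complete}). In this range, truthfulness alone accounts for almost all of the loss.

\paragraph{Approximate strategyproofness.}
We give an efficient mechanism under which each agent has nothing to gain from lying with probability at least $1-\eps$. Its ratio is $1+\ln(1/\eps)$ in markets of any size. For fixed $\eps$ and $n\to\infty$, this is within $1+o(1)$ of the best ratio of a complete $\eps$-strategyproof mechanism (Theorem~\ref{thm:eps}).

\paragraph{Other measures.}
Short examples show why we count envious agents and compare with utilitarian welfare. Truthful complete mechanisms have no finite ratio for total envy or maximum total envy. When there are spare houses, they also have none for the number of envious agents against egalitarian or merely complete allocations (Section~\ref{sec:other}).

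\medskip
The upper bound tracks the number of waiting agents whose favorite houses are no longer available. A matroid argument shows that this number never exceeds $k$. The lower bounds use rankings like those in Example~\ref{ex:cascade}. Agents who agree on which $K$ houses are best can imitate each other, so they must share the risk of getting none of them. This includes agents whose favorite house is nobody else's favorite. A cardinal mechanism could try to separate these agents by the intensity of their preferences, and we prevent this by drawing the intensities at random.

\subsection{Related Work}

Gan, Suksompong, and Voudouris~\cite{GSV19} decide in polynomial time whether a complete envy-free allocation exists. Algorithms and hardness results for minimizing envy appear in~\cite{KMS21,MMS24,HKR24,HRS25}, all for known preferences. The link between envious agents and first choices is used in~\cite{KN19,KMS21,HKR24}, and Dur, Mennle, and Seuken~\cite{DMS18} study manipulation of mechanisms that maximize the number of first choices. Ortega et al.~\cite{OZAZ26} count envious agents under RSD for uniformly random preferences, and Connor et al.~\cite{C26} bound the \emph{ex ante} envy of RSD. We know of no earlier approximation guarantee for the number of envious agents under truthful mechanisms.

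The closest results approximate other objectives. For normalized utilitarian welfare, RSD has ratio $\Theta(\sqrt n)$, which is optimal among truthful mechanisms up to a constant factor~\cite{FFZ14,ASZ14}. Krysta et al.~\cite{KMRZ14} approximate the size of the matching. These results measure the value that agents receive. They give no multiplicative bound on the number of dissatisfied agents, whose optimum may be far smaller than $n$.

Randomizing the agents' roles in a deterministic, strategyproof, efficient, and nonbossy mechanism always yields RSD~\cite{B20}. However, strategyproofness, efficiency, and equal treatment of equals do not characterize RSD, even among ordinal mechanisms~\cite{BE25,BH26}. Our lower bounds therefore need a direct argument.

We build on several known ideas. Serial dictatorship with ties is due to Svensson~\cite{S94}; see also~\cite{KMRZ14}. The harmonic sum arises as it does in online matching on a uniform metric~\cite{MNP06}. For ordinal mechanisms, the invariance in Lemma~\ref{lem:inv} is Gibbard's localization property~\cite{G77,MS21}. Our cardinal version uses the convexity of truthful utilities~\cite{R87}. Solving linear equations outward from a profile of identical rankings, as in Theorem~\ref{thm:exact}, follows~\cite{BM01,BGR23}.

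\section{Model}\label{sec:model}

We write $[t]=\{1,\dots,t\}$. There is a set $N=[n]$ of $n\ge2$ agents and a set $H$ of $m$ houses. Agent $i$ has a value $v_i(h)\ge0$ for each house $h$ and value $0$ for being unassigned. The profile of valuations is $V$, and $\langle N,H,V\rangle$ is an \emph{instance}. An \emph{allocation} $A$ gives each agent $i$ at most one house $A(i)$ and uses each house at most once.

\paragraph{Degrees of envy.}
Let $\envy_i(A)=\sum_{j\in N}\max\{v_i(A(j))-v_i(A(i)),0\}$. Agent $i$ is \emph{envious} if $\envy_i(A)>0$, and $\#\envy(A)$ is the number of envious agents. The \emph{total envy} of $A$ is $\sum_i\envy_i(A)$, and its \emph{maximum total envy} is $\max_i\envy_i(A)$.

\paragraph{Efficiency.}
An allocation is \emph{complete} if it assigns $\min\{n,m\}$ houses. Its utilitarian and egalitarian welfare are $\USW(A)=\sum_iv_i(A(i))$ and $\ESW(A)=\min_iv_i(A(i))$. It is \emph{efficient} if no allocation is weakly better for all agents and strictly better for one. It is \emph{non-wasteful} if no agent strictly prefers an unassigned house to what it receives.

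Max \USW{} allocations are efficient, and efficient allocations are non-wasteful. When $m\le n$, complete allocations are also non-wasteful. When all values are positive, efficient allocations are complete. We use the following observation throughout: in a non-wasteful allocation, agent $i$ is envious if and only if $v_i(A(i))<\max_hv_i(h)$.

\paragraph{Mechanisms.}
For fixed $N$ and $H$, a \emph{mechanism} maps each reported profile to a lottery over allocations. It is efficient, or complete, if every allocation it may return has that property for the reported profile. Fix an agent $i$ and the reports of the others. Let $A$ and $A'$ be the random outcomes when $i$ reports its true valuation $v_i$ and another valuation, respectively. The mechanism is \emph{truthful} if we always have
\[
\E[v_i(A(i))]\ge\E[v_i(A'(i))].
\]
For $\eps\in[0,1]$, it is \emph{$\eps$-strategyproof} if we always have
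\[
\Pr[v_i(A(i))\ge t]\ge\Pr[v_i(A'(i))\ge t]-\eps\qquad\text{for all }t.
\]
A $0$-strategyproof mechanism is truthful. We do not assume that mechanisms are ordinal, anonymous, or nonbossy.

\paragraph{Approximation.}
Let $\OPT(V)$ be the minimum \#envy of a max \USW{} allocation, which is the quantity computed in~\cite{HKR24}. A mechanism has \emph{ratio} $\rho$ if its expected \#envy is at most $\rho\cdot\OPT(V)$ for every $V$. Ratios for other measures and benchmarks are defined in the same way. The mechanism itself need not maximize \USW{}, but some efficiency requirement is needed to exclude the empty allocation.

Our upper bounds hold against every non-wasteful allocation. Hence Theorems~\ref{thm:rsd}--\ref{thm:eps} apply equally when the benchmark is the fairest efficient allocation or, for $m\le n$, the fairest complete allocation.

\section{Random Serial Dictatorship}\label{sec:rsd}

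When there are ties, an early agent should not be allowed to harm later ones through an arbitrary choice. We therefore promise each agent a value and choose the actual houses at the end.

\paragraph{Algorithm description.}
Algorithm~\ref{alg:rsd} extends $H$ to a set $H'$ by adding $n$ dummy houses of value zero, which stand for being unassigned. A family of subsets of $H'$ is \emph{matchable} if one can pick distinct houses, one from each set. Agents are served in random order. Each is promised its best indifference class that keeps the family of promises matchable. This takes polynomially many bipartite matching computations.

\begin{algorithm}[t]
\caption{Random serial dictatorship with ties}\label{alg:rsd}
\begin{algorithmic}[1]
\REQUIRE An instance $\langle N,H,V\rangle$.
\ENSURE An efficient and complete allocation.
\STATE Let $H'$ be $H$ together with $n$ dummy houses, and let $R=N$.
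\WHILE{$R\ne\emptyset$}
\STATE Draw $i\in R$ uniformly at random.
\STATE Let $u_i$ be the largest value for which $C_i=\{h\in H':v_i(h)=u_i\}$ and $(C_j)_{j\notin R}$ together are matchable.
\STATE Remove $i$ from $R$.
\ENDWHILE
\STATE Give each agent $i$ a distinct house from $C_i$, and discard the dummy houses.
\RETURN this allocation, completed arbitrarily.
\end{algorithmic}
\end{algorithm}

The vector $(u_i)$ is lexicographically maximal in the order of service. So the outcome is efficient, and completing it changes nobody's value. For a fixed order, the set of allocations that keep the promises made before $i$ does not depend on the report of $i$. The outcome always lies in this set, and a true report gives $i$ its best value in the set. Hence RSD is $0$-strategyproof.

Let $T_i$ be the set of houses in $H'$ that agent $i$ values most. At any stage, call a set $X\subseteq R$ of waiting agents \emph{independent} if $(T_i)_{i\in X}$ and $(C_j)_{j\notin R}$ together are matchable. This defines a matroid $\M$ on $R$, since it is a contraction of a transversal matroid~\cite{O11}. Its \emph{nullity} is $|R|$ minus its rank. An agent $i$ is a \emph{loop} if $\{i\}$ is dependent. Two non-loops are \emph{parallel} if they form a dependent pair, and this partitions the non-loops into parallel classes. An agent ends up envious exactly when it is a loop at the time it is served.

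\begin{lemma}\label{lem:nullity}
Suppose that some non-wasteful allocation has at most $k$ envious agents. Then $\M$ has nullity at most $k$ at every stage. In particular, it has at most $k$ loops.
\end{lemma}

\begin{proof}
The non-envious agents of that allocation form an independent set at the start, so the initial nullity is at most $k$. If the next agent $i$ is not a loop, then $C_i=T_i$. The new matroid is the contraction $\M/i$, which has the same nullity.

Now let $i$ be a loop. Extend $\M$ by a new element $i^*$ represented by the set $C_i$, and let $r$ be the rank function of the extension. The new matroid is obtained by contracting $i^*$ and deleting $i$. Its rank is
\[
r\bigl((R\setminus\{i\})\cup\{i^*\}\bigr)-1\ \ge\ r(R\setminus\{i\})-1\ =\ r(R)-1 .
\]
Its ground set has $|R|-1$ elements, so the nullity does not increase.
\end{proof}

When $t$ agents are waiting, the next one is therefore envious with probability at most $k/t$. To get the exact bound, we also account for the time it takes for loops to appear.

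\begin{theorem}\label{thm:rsd}
Given an instance in which some non-wasteful allocation has at most $k<n$ envious agents, the expected \#envy of RSD is at most $\Phi(n,k)$. In particular, RSD has ratio $\Hn_n-\frac12$.
\end{theorem}

\begin{proof}
If $k=0$, no loop ever appears. Let $k\ge1$. Let $\ell_t$ be the number of loops when $t$ agents are waiting, and let $X_t$ indicate that the agent drawn at this point is a loop. Then $\ell_n=0$, and the number of envious agents is $\sum_tX_t$.

Condition on the history up to the point where $t$ agents are waiting, and put $s=k-\ell_t$. Let the parallel classes have sizes $s_1+1,\dots,s_q+1$. The rank is at most $q$, so Lemma~\ref{lem:nullity} gives $\sum_as_a\le s$. Serving an agent in class $a$ creates exactly $s_a$ new loops. Serving a loop raises the number of loops by at most $s$, again by Lemma~\ref{lem:nullity}. Thus, conditionally,
\[
\E[\ell_{t-1}-\ell_t]\le\frac{\ell_ts+\sum_a(s_a+1)s_a}{t}\le\frac{\ell_ts+(s+1)s}{t}=\frac{(k+1)s}{t}.
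\]
The conditional mean of $X_t$ is $\ell_t/t$. Adding the two and removing the conditioning,
\[
\E\Bigl[X_t+\frac{\ell_{t-1}-\ell_t}{k+1}\Bigr]\le\frac kt .
\]
Summing over $t=k+1,\dots,n$ gives
\[
\sum_{t>k}\E[X_t]\le k(\Hn_n-\Hn_k)-\frac{\E[\ell_k]}{k+1}.
\]
The last $k$ agents contribute at most $k-1+\E[\ell_k]/k$. Since $\ell_k\le k$, the total is at most
\[
k(\Hn_n-\Hn_k)+k-1+\frac1{k+1}=\Phi(n,k).
\]
For the ratio, let $k$ be the minimum \#envy of an efficient allocation. Then $k\le\OPT(V)$, and $k<n$ because the first agent served is never envious. Finally, $\Phi(n,k)\le k(\Hn_n-\frac12)$.
\end{proof}

\section{Limits of Truthful Mechanisms}\label{sec:lower}

In this section $m=n$, and we identify $H$ with $[n]$. An agent \emph{misses} $[K]$ if it does not receive a house in $[K]$. We write $Z+h$ for $Z\cup\{h\}$.

\subsection{The Hard Instances}

Each agent has a \emph{role} in $\{0,1,\dots,n-1\}$. An agent of role $0$ is \emph{common} and ranks the houses $1\succ2\succ\dots\succ n$. An agent of role $h\ge1$ is a \emph{claimant} of $h$. It ranks $h$ first and the other houses in the common order. Thus all agents of role at most $K$ agree that $[K]$ is the set of the $K$ best houses.

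\paragraph{Valuations.}
Fix an integer $B\ge3$, and let $\lambda_K=(B+1)^{K-1}$ and $\Lambda=n(B+1)^n$. Each agent independently draws gaps $\gamma_1,\dots,\gamma_{n-1}$, which are independent with $\gamma_K$ uniform on $\{\lambda_K,2\lambda_K,\dots,B\lambda_K\}$. Let
\[
w(h)=1+\sum_{K=h}^{n-1}\gamma_K .
\]
A common agent has valuation $w$. A claimant of $h$ values $h$ at $\Lambda(w(1)+1)$ and each other house $h'$ at $\Lambda w(h')$. These values are positive integers and induce the strict rankings above.

\paragraph{Profiles.}
Let $Z\subseteq[n]$ with $n\in Z$. The \emph{roles of $Z$} consist of $|Z|$ common roles and one claimant of each $h\notin Z$. The random profile $\D(Z)$ assigns these roles to the agents by a uniformly random bijection and then draws the valuations.

A claimant loses at least $\Lambda$ if it does not get its house. The common agents together have value at most $n(B+1)^{n-1}<\Lambda$. So every max \USW{} allocation gives each claimant its house, and
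\begin{equation}\label{eq:opt}
\OPT(V)\le|Z|\qquad\text{for every $V$ in the support of $\D(Z)$.}
\end{equation}

Fix a mechanism and $K\in[n-1]$. Mark a uniformly random agent and give it role $r$. Distribute the roles of $Z$, less one common role, uniformly among the other agents, and draw all valuations. Let $f(Z,r,K)$ be the probability that the marked agent misses $[K]$. Under $\D(Z)$, the expected number of common agents who miss $[K]$ is then $|Z|f(Z,0,K)$, and the claimant of $h\notin Z$ misses $[K]$ with probability $f(Z+h,h,K)$. Define
\[
g(Z,K)=\min_{0\le r\le K}f(Z,r,K).
\]
This number lies in $[0,1]$ and is non-increasing in $K$.

The next lemma is the only place where incentives enter the lower bounds of this section. It is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:inv}
For $0\le r\le K$ we have $g(Z,K)\le f(Z,r,K)\le g(Z,K)+\eta$. Here $\eta=3/B$ for a truthful mechanism and $\eta=\eps$ for an $\eps$-strategyproof mechanism.
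\end{lemma}

We combine it with a count of the agents who compete for $[K]$.

\begin{lemma}\label{lem:count}
Let $d=|Z\setminus[K]|$. With $\eta$ as in Lemma~\ref{lem:inv},
\begin{equation}\label{eq:count}
|Z|\,g(Z,K)+\sum_{h\in[K]\setminus Z}g(Z+h,K)\ \ge\ d-\eta(K+d).
\end{equation}
If the mechanism is efficient, the left side is also at most $d$.
\end{lemma}

\begin{proof}
Under $\D(Z)$, there are $|Z|+|[K]\setminus Z|=K+d$ agents of role at most $K$. At least $d$ of them miss $[K]$, so
\begin{equation}\label{eq:fcount}
|Z|f(Z,0,K)+\sum_{h\in[K]\setminus Z}f(Z+h,h,K)\ge d .
\end{equation}
Lemma~\ref{lem:inv} now gives \eqref{eq:count}.

An efficient allocation assigns every house. Suppose that it gives a house $a\le K$ to the claimant of some $h>K$. The holder of $h$ does not have role $h$ and therefore prefers $a$ to $h$. Exchanging the two houses benefits both agents, a contradiction. So all of $[K]$ goes to agents of role at most $K$, and \eqref{eq:fcount} is an equality. The second claim follows because $g\le f$.
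\end{proof}

\subsection{Efficient Mechanisms}

For efficient mechanisms, Lemma~\ref{lem:count} determines $g$ up to an error that vanishes with $\eta$.

\begin{theorem}\label{thm:exact}
Let $m=n$, $1\le k<n$, and $\delta>0$. For every truthful and efficient mechanism, there is a profile $V$ with strict preferences and $\OPT(V)=k$ on which the expected \#envy is at least $\Phi(n,k)-\delta$.
\end{theorem}

\begin{proof}
Fix $K$. For each $Z$ let $e(Z)=g(Z,K)-d/(K+d)$, where $d=|Z\setminus[K]|$. Adding a house of $[K]$ to $Z$ does not change $d$. The coefficients on the left of \eqref{eq:count} sum to $K+d\le n$. Lemma~\ref{lem:count} therefore gives
\[
\Bigl|\,|Z|\,e(Z)+\sum_{h\in[K]\setminus Z}e(Z+h)\Bigr|\le n\eta .
\]
We induct on $j=|[K]\setminus Z|$, starting from $j=0$, where the sum is empty. Since $|Z|\ge1$, we obtain $|e(Z)|\le(n+n^2+\dots+n^{j+1})\eta\le n^{n+1}\eta$.

Now take $Z=\{n-k+1,\dots,n\}$. The $k$ common agents and the claimant of house $1$ all rank house $1$ first, so at least $k$ of them are envious in every efficient allocation. By \eqref{eq:opt}, $\OPT(V)=k$ throughout the support of $\D(Z)$. For $2\le h\le n-k$, the claimant of $h$ is envious whenever it misses $[h]$. This happens with probability
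\[
f(Z+h,h,h)\ge g(Z+h,h)\ge\frac{k}{h+k}-n^{n+1}\eta .
\]
The expected \#envy under $\D(Z)$ is thus at least
\[
k+\sum_{h=2}^{n-k}\frac k{h+k}-n^{n+2}\eta=\Phi(n,k)-n^{n+2}\eta .
\]
Choose $B$ so large that $n^{n+2}\eta\le\delta$. Some profile in the support is at least as bad as the average.
\end{proof}

The theorem extends to $m>n$ by adding houses that nobody values, since an efficient allocation never uses them. Together with Theorem~\ref{thm:rsd}, this proves our main result.

\begin{corollary}\label{cor:main}
Let $m\ge n$ and $0\le k<n$. Taking the minimum over all truthful and efficient mechanisms,
\[
\min\ \sup_{V:\,\OPT(V)\le k}\ \E[\#\envy]=\Phi(n,k),
\]
and RSD attains the minimum for every $k$. The best ratio of such a mechanism is exactly $\Hn_n-\frac12$.
\end{corollary}

\subsection{Complete Mechanisms}

Without efficiency, \eqref{eq:count} is only an inequality. A mechanism may then protect the claimants at one profile by doing worse at neighboring profiles. To rule this out, we draw $Z$ from a distribution that changes little when one house is added.

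\begin{theorem}\label{thm:complete}
Let $m=n$, $0<\delta\le\frac17$, and $36\,\delta^{-3}\ln^2n\le k<n$. For every complete mechanism, there is a profile $V$ with strict preferences and $\OPT(V)\le k$ on which the expected \#envy is at least
\begin{enumerate}
\item[(i)] $(1-7\delta)\,\Phi(n,k)$, if the mechanism is truthful;
\item[(ii)] $(1-6\delta)\,\Phi(n,k)-\eps n$, if the mechanism is $\eps$-strategyproof.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=\lfloor k/(1+\delta)\rfloor$, $n'=n-D$, and $c=12\delta^{-2}\ln n$. The assumptions imply $n\ge4$ and
\[
D\ge(1-2\delta)k\ge24\delta^{-3}\ln^2n,\qquad 1\le c\le D,\qquad \delta D\ge1 .
\]
Let $Z$ contain the last $D$ houses, and let it contain each $h\in[n']$ independently with probability $p_h=c/(h+D)$. All expectations in this proof are over $Z$. Put $W_h=\one_{h\in Z}/p_h$ and $S_K=\sum_{h\le K}W_h$. By independence, every function $\varphi$ of $Z$ satisfies
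\begin{equation}\label{eq:shift}
\E[\one_{h\notin Z}\,\varphi(Z+h)]=\E[(W_h-\one_{h\in Z})\,\varphi(Z)]\qquad(h\in[n']).
\end{equation}
Let $\G$ be the event that $|Z|\le(1+\delta)D$ and $|S_K-K|\le\delta(K+D)$ for all $K\in[n']$. Lemma~\ref{lem:conc} in Appendix~\ref{app:lower} shows that $\G$ fails with probability $\beta\le2n^{-3}$. In particular, $2n^2\beta\le\delta D$.

\emph{Step 1: the average of $g$.}
Fix $K\in[n']$ and let $d=|Z\setminus[K]|$. Since $d\ge D$ and $\eta\le1$, the right side of \eqref{eq:count} is at least $D-\eta(K+D)$. Taking expectations and applying \eqref{eq:shift},
\[
\E[(d+S_K)\,g(Z,K)]\ge D-\eta(K+D).
\]
The factor $d+S_K$ is at most $(1+2\delta)(K+D)$ on $\G$, and it is always at most $2n^2$. Hence
\[
(1+2\delta)(K+D)\,\E[g(Z,K)]\ge(1-\delta)D-\eta(K+D),
\]
which yields
\begin{equation}\label{eq:avg}
\E[g(Z,K)]\ge(1-3\delta)\frac{D}{K+D}-\eta .
\end{equation}

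\emph{Step 2: from $g$ to envy.}
Let $F(Z)$ be the expected \#envy under $\D(Z)$. All houses are assigned, so every agent who does not get its first choice is envious. This includes all but at most one common agent, and the claimant of $h$ whenever it misses $[h]$. Therefore
\[
F(Z)\ge|Z|-1+\sum_{h\notin Z}g(Z+h,h).
\]
Using \eqref{eq:shift}, $g\le1$, and $|Z|=D+|Z\cap[n']|$, we obtain
\[
\E[F(Z)]\ge D-1+\E\Bigl[\sum_{h\le n'}W_h\,g(Z,h)\Bigr].
\]
Write $g_K=g(Z,K)$ for $K\le n'$, and set $g_{n'+1}=0$. This sequence is non-increasing. On $\G$ we have $S_K\ge(1-\delta)K-\delta D$, so summation by parts gives
\[
\sum_{h\le n'}W_hg_h=\sum_{K\le n'}S_K(g_K-g_{K+1})\ge(1-\delta)\sum_{K\le n'}g_K-\delta D .
\]
Outside $\G$, the left side is non-negative and the right side is at most $n$. It follows that
\[
\E[F(Z)]\ge D-1-\delta D-n\beta+(1-\delta)\sum_{K\le n'}\E[g(Z,K)].
\]

\emph{Step 3: choosing a profile.}
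Since $0\le F\le n$, some $Z$ satisfying $\G$ has $F(Z)\ge\E[F]-n\beta$. By \eqref{eq:avg}, this $Z$ has
\[
F(Z)\ge(1-4\delta)\,D\,(1+\Hn_n-\Hn_D)-\eta n\ge(1-6\delta)\,\Phi(n,k)-\eta n .
\]
It also has $|Z|\le k$. By \eqref{eq:opt}, some profile with $\OPT(V)\le k$ attains the bound. Part (ii) is the case $\eta=\eps$. For part (i), choose $B$ so large that $\eta n\le\delta\Phi(n,k)$.
\end{proof}

Taking $\delta=1/\ln n$ and $k=\lceil36\ln^5n\rceil$ for large $n$ gives the following.

\begin{corollary}\label{cor:complete}
When $m=n$, the ratio of every truthful and complete mechanism is at least $\ln n-5\ln\ln n-O(1)$.
\end{corollary}

\section{Approximate Strategyproofness}\label{sec:eps}

The terms $k/t$ in the analysis of RSD are largest for the last few agents. We can avoid them by stopping early and serving these agents together.

\paragraph{Algorithm description.}
Draw $b$ from the binomial distribution with parameters $n$ and $\eps$. Run the loop of Algorithm~\ref{alg:rsd} until $b$ agents are waiting, and call these agents \emph{late}. Among the assignments of $N$ to $H'$ that keep all promises, maximize the number of late agents $i$ who get a house in $T_i$. Subject to this, maximize \USW{}. Then discard the dummy houses and complete the allocation. The optimization is a weighted matching problem with two levels of weights, as in~\cite{HKR24} but with the two objectives in the opposite order.

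\begin{theorem}\label{thm:eps}
Let $0<\eps<1$.
\begin{enumerate}
\item[(i)] For all $n$ and $m$, the mechanism above is efficient, complete, and $\eps$-strategyproof. If some non-wasteful allocation has at most $k$ envious agents, its expected \#envy is at most $k(1+\ln(1/\eps))$.
\item[(ii)] For fixed $\eps$ and $m=n\to\infty$, the ratio of every complete $\eps$-strategyproof mechanism is at least $\ln(1/\eps)-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A Pareto improvement cannot change the values of the agents served in the loop, because these values are lexicographically maximal. It would thus keep all promises, keep every late agent who has a favorite house at a favorite house, and increase \USW{}. This is impossible, so the outcome is efficient.

The order and the number $b$ do not depend on the reports. Once they are fixed, an agent who is not late cannot gain by lying, as in Section~\ref{sec:rsd}. Each agent is late with probability $\eps$. Hence the mechanism is $\eps$-strategyproof.

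The number of envious late agents equals the nullity of $\M$ when the loop stops, which is at most $k$ by Lemma~\ref{lem:nullity}. The step with $t$ waiting agents takes place only if $b<t$, and it then produces an envious agent with probability at most $k/t$. With $\Hn_0=0$, the expected \#envy is at most
\[
k+\sum_{t=1}^n\frac kt\Pr[b<t]=k+k\bigl(\Hn_n-\E[\Hn_b]\bigr).
\]
Let $\psi(\eps)=\E[\Hn_b]$, and let $b'$ be binomial with parameters $n-1$ and $\eps$. Then
\[
\psi'(\eps)=n\,\E\Bigl[\frac1{b'+1}\Bigr]=\frac{1-(1-\eps)^n}{\eps}\le\frac1\eps .
\]
Therefore $\Hn_n-\E[\Hn_b]=\psi(1)-\psi(\eps)\le\ln(1/\eps)$.

(ii) For large $n$, apply Theorem~\ref{thm:complete}(ii) with $k=\lceil\eps n\rceil$ and $\delta=n^{-1/4}$. The ratio is at least $(1-6\delta)(1+\Hn_n-\Hn_{k+1})-1$, which tends to $\ln(1/\eps)$.
\end{proof}

\section{Other Measures of Envy and Welfare}\label{sec:other}

We turn to the remaining measures considered in~\cite{HKR24}. The examples use only positive values, so they also apply to efficient mechanisms.

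\subsection{Total Envy}

\begin{proposition}\label{prop:total}
For $n=m=2$, no truthful and complete mechanism has a finite ratio for total envy or for maximum total envy. This holds against max \USW{}, max \ESW{}, and complete allocations.
\end{proposition}

\begin{proof}
Let agent $i$ value the two houses at $(1+a_i,1)$, where $a_i>0$. By truthfulness, the probability that $i$ gets the first house does not depend on $a_i$. The two agents' probabilities sum to one, so both are constant. Some agent, say agent 1, gets the second house with probability at least $\frac12$. For $a_1=L>1$ and $a_2=1$, both measures have expectation at least $L/2$. Giving the first house to agent 1 and the second to agent 2 maximizes both welfare notions, and both measures then equal $1$.
\end{proof}

\subsection{Egalitarian Welfare and Size}

A max \ESW{} allocation, or a complete one, may avoid envy by leaving a popular house empty. A truthful mechanism cannot always do the same.

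\begin{proposition}\label{prop:esw}
For $n=2$ and $m=3$, no truthful and complete mechanism has a finite ratio for \#envy against max \ESW{} allocations or against complete allocations.
\end{proposition}

\begin{proof}
Such a mechanism must avoid envy with probability one whenever some complete max \ESW{} allocation is envy-free. Call the houses $x,y,z$, and let agent 1 report $u=(3,2,1)$. If agent 2 reports $(2,3,1)$, the only complete envy-free allocation is $(x,y)$. If agent 2 reports $(L,1,2)$ with $L>2$, the only one is $(y,z)$. Both maximize \ESW{} at their profiles, so the mechanism returns them.

Now let agent 2 also report $u$. If it gets $x$ with probability $p>0$, then an agent 2 with valuation $(L,1,2)$ and $L>2/p$ gains by reporting $u$. So agent 2 never gets $x$. With true valuation $u$, it can secure $y$ by reporting $(2,3,1)$, so it must get $y$ with probability one. The same argument with the agents exchanged shows that agent 1 gets $y$ with probability one at the profile $(u,u)$, a contradiction.
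\end{proof}

\section{Concluding Remarks}

Among truthful and efficient mechanisms, RSD has the best worst-case guarantee on the number of envious agents, for every value of the optimum and every $m\ge n$. Several questions remain open. For mechanisms that are only complete, the best ratio is known up to an additive $O(\ln\ln n)$, and Theorem~\ref{thm:complete} does not cover constant $k$. A fixed serial dictatorship has worst-case ratio $n-1$, but we do not know whether every deterministic, truthful, and efficient mechanism needs a linear ratio. Finally, our lower bounds for cardinal mechanisms use exponentially large values, and better guarantees may be possible when all values are small integers.

\appendix
\section*{Supplementary Material}

\section{Proofs Deferred from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The identity of the marked agent and the valuations of the other agents have the same joint distribution for every $r$. Fix them. It suffices to show that the marked agent's probability of receiving a house in $[K]$, averaged over its own gaps, differs by at most $\eta$ between any two roles in $\{0,\dots,K\}$.

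For a valuation of any such role, receiving a house in $[K]$ is the same as reaching the positive value $\min_{h\le K}v(h)$. The claim for $\eps$-strategyproof mechanisms follows by applying the definition in both directions.

Now let the mechanism be truthful. Fix all gaps of the marked agent except $\gamma_K$, and write $\lambda=\lambda_K$. For $0\le r\le K$ and $j\in[B]$, consider the agent's valuation when it has role $r$ and $\gamma_K=j\lambda$. Let $x^r_j$ be its vector of probabilities for the houses when it reports this valuation. Let $y^r_j$ be the valuation itself if $r=0$, and the valuation divided by $\Lambda$ otherwise. Put
\[
U^r_j=y^r_j\cdot x^r_j,\qquad q^r_j=\sum_{h\le K}x^r_j(h).
\]
Truthfulness gives $U^r_j\ge y^r_j\cdot x^{r'}_{j'}$ for all $r'$ and $j'$.

Since $r\le K$, we have $y^r_{j+1}-y^r_j=\lambda\one_{[K]}$. Truthfulness between consecutive values of $j$ therefore gives
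\[
\lambda q^r_j\le U^r_{j+1}-U^r_j\le\lambda q^r_{j+1}.
\]
Summing over $j<B$ and using $0\le q^r_j\le1$,
\begin{equation}\label{eq:telescope}
U^r_B-U^r_1\le\lambda\sum_{j=1}^Bq^r_j\le U^r_B-U^r_1+\lambda .
\end{equation}
For $r\ge1$, the vectors $y^r_j$ and $y^0_j$ differ only at house $r$, where the former is larger by
\[
1+\sum_{L<r}\gamma_L\le1+B\sum_{L<r}\lambda_L=\lambda_r\le\lambda .
\]
Truthfulness between roles $r$ and $0$ thus gives $U^0_j\le U^r_j\le U^0_j+\lambda$. Let $\Delta=(U^0_B-U^0_1)/\lambda$. By \eqref{eq:telescope}, the sum $\sum_jq^r_j$ lies in $[\Delta-1,\Delta+2]$ for every $r\le K$. So the averages over $j$ for any two roles differ by at most $3/B$. Averaging over the remaining gaps completes the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
The event $\G$ in the proof of Theorem~\ref{thm:complete} fails with probability at most $2n^{-3}$.
\end{lemma}

\begin{proof}
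We use Bernstein's inequality~\cite{BLM13}. If $S$ is a sum of independent variables, each within $a$ of its mean, and $S$ has variance at most $\sigma^2$, then
\[
\Pr[|S-\E S|\ge t]\le2\exp\Bigl(-\frac{t^2}{2\sigma^2+2at/3}\Bigr).
\]
The sum $S_K$ has mean $K$, and we may take $a=(K+D)/c$ and $\sigma^2=(K+D)^2/c$. With $t=\delta(K+D)$, the bound is at most $2\exp(-\delta^2c/3)=2n^{-4}$.

The variable $|Z|-D$ is a sum of independent indicators with mean $c(\Hn_n-\Hn_D)\le c\ln n\le\delta D/2$. Taking $a=1$ and $\sigma^2=t=\delta D/2$ shows that it exceeds $\delta D$ with probability at most $2\exp(-3\delta D/16)\le2n^{-4}$. A union bound over these $n'+1\le n$ events proves the lemma.
\end{proof}

\end{document}
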